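\documentclass[reqno,12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bT}{\overline T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bn}{\mathbf n}
\newcommand{\bk}{\mathbf k}
\newcommand{\dif}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\dcup}{\mathbin{\dot\cup}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Tr}{Tr}

\title[Redundant melonic moments from one dipole identity]{Redundant melonic moments at every perturbative order: a proof from one dipole identity}
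\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
P\'erez S\'anchez showed that, in any $\mathrm U(N)^D$-invariant tensor model with $D\geq3$, connected melonic observables of equal degree have the same large-$N$ moments and Schwinger-Dyson equations, order by order in the couplings. We give a short proof based on an identity that is exact in $N$. Inserting a dipole in any observable multiplies its moment by the normalized two-point function, up to an explicit remainder of relative size $O(N^{2-D})$ at each order. The interactions and their scalings are arbitrary, and the dominant Feynman graphs never have to be examined.
\end{abstract}

\maketitle

\section{Introduction}

Tensor models were proposed in \cite{ADJ,Sas} as a higher-dimensional version of matrix models. Their observables are indexed by edge-coloured graphs, of which there are very many in each degree. This is a practical obstacle for the positivity bootstrap of tensor integrals \cite{LTa,PPS,LTb}, where each moment is an unknown. It is therefore useful to know which moments agree at large $N$.

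The main theorem of P\'erez S\'anchez \cite[Thm.~A; formally, Cor.~4.3 and Thm.~5.4]{Pb} settles this for \emph{melons}, the observables obtained from $T\cdot\bT$ by repeatedly inserting dipoles. It says that the leading order of the moment $\E[C]$ of a melon depends on $C$ only through its degree. It says the same of the terms $\E[C\cup_{x,w}B_j]$ in the Schwinger-Dyson equations, in which $C$ is glued to an interaction $B_j$ that need not be melonic. We prove both assertions in the following quantitative form.

\begin{theoremA}
Consider a tensor model with $D\geq3$ indices, arbitrary invariant interactions and arbitrary scalings. Regard its moments as formal power series in the couplings, and let $\rho=N^{-1}\E[T\cdot\bT]$. If $C$ is a connected melon with $2p$ vertices, $B$ is any invariant, and $x\in V(C)$, $w\in V(B)$ have opposite parity, then
\[
\E[C]\simeq N\rho^{\,p}\qquad\text{and}\qquad
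\E[C\cup_{x,w}B]\simeq\rho^{\,p-1}\,\E[B].
\]
Here $\simeq$ means that corresponding coefficients agree up to a factor $1+O(N^{2-D})$. In particular, melons of equal degree have equal large-$N$ moments whenever these exist, and the left-hand sides of their Schwinger-Dyson equations agree term by term at leading order. When those moments exist, the right-hand sides have a common large-$N$ limit as well.
\end{theoremA}

The order-by-order setting is that of \cite{Pb}, whose proofs compare Wick contractions with a fixed list of interactions. Some such restriction is needed: Appendix~\ref{app} shows that the statement can fail for convergent integrals at fixed couplings.

For the standard scaling, the law $\E[C]\sim N\rho^p$ is the Gaussian universality of \cite{Gur14,BGR,Bon13}; melonic models are also treated in \cite{Pa}. For arbitrary interactions we know of three arguments.
\begin{itemize}
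\item The proof in \cite{Pb} describes the face-maximizing contractions by means of four inequalities. It then exchanges one melon for another using a canonical labelling of trees. The Schwinger-Dyson terms require a further bijection.
\item Bonzom's maximal 2-cut property \cite[Thm.~7]{Bon19} describes how a melon sits in a face-maximizing graph, and the equality of melonic moments can be deduced from it. See also \cite{Bon18,Lio}.
\item The closest work is by Smith \cite{Smi}. He splits dipoles off melonic components, separates good contractions from bad ones, and shows that the bad ones are subleading (Prop.~3.3 there). This gives the equality of melonic moments. A radial decomposition then gives their value, when the coefficients of $\rho$ are bounded (Thm.~1.5 there). The reduction is stated for melonic components, so it does not cover $C\cup_{x,w}B$ for non-melonic $B$ as it stands.
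\end{itemize}
All three study the connected contractions with the most faces. They must therefore control both maximality and connectedness when a contraction is modified.

We need to control neither. We compute the effect of a dipole on \emph{all} contractions, connected or not, and divide by the partition function afterwards. The vacuum graphs then leave behind exactly the factor $\rho$. The proof consists of one face count (Lemma~\ref{lem:count}), its sum over Feynman graphs (Proposition~\ref{prop:dipole}), and the observation that gluing in a melon amounts to inserting dipoles (Lemma~\ref{lem:union}).

The local ingredients are known. The face count uses the classical construction of the permutations of $p+1$ letters from those of $p$ letters (cf.~\cite{Juc}). It is the Gaussian Schwinger-Dyson equation at a dipole, read one contraction at a time; Bonzom \cite[Lem.~1]{Bon13} used the equation at a dipole to solve melonic models. The face deficits $D-2$ and $D$ appear in \cite[Lem.~3.1]{Pa}, and the deletion of a dipole from a contraction is also used in \cite[Lem.~3.2]{Smi}. Our contribution is the exact formula \eqref{eq:exact} and the proof that it yields. No result of these papers is assumed in that proof.

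\section{Tensor models and their moments}\label{sec:models}

Throughout, $D\geq3$ and $T\in(\mathbb C^N)^{\otimes D}$. We mostly follow the notation of \cite{Pb}.

\subsection{Invariants as coloured graphs}
A \emph{$D$-coloured graph} $X$ is a finite bipartite multigraph in which every vertex meets exactly one edge of each colour $1,\dots,D$. Its sets $V_0(X)$ of black and $V_1(X)$ of white vertices have the same size $p(X)$. The \emph{parity} of a vertex says which of these sets contains it. Put $T$ on the white vertices and $\bT$ on the black ones, and contract $c$-th indices along the edges of colour $c$. This gives a $\mathrm U(N)^D$-invariant polynomial, also written $X$.

Let $e=ab$ be an edge of colour $c$, with $a$ black and $b$ white. To \emph{insert a dipole} in $e$, add a black vertex $u$ and a white vertex $v$, join them by one edge of each colour other than $c$, and replace $e$ by two edges $av$ and $ub$ of colour $c$. We call the result $X^e$. A \emph{melon} is a graph $C$ obtained from the two-vertex graph $T\cdot\bT$ by dipole insertions, necessarily $p(C)-1$ of them. Melons are thus connected.

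\subsection{Measures and Wick contractions}
Let $\dif\mu_0$ be the Gaussian probability measure with density proportional to $\exp(-N^{D-1}T\cdot\bT)$. A \emph{Wick contraction} $\pi$ of a $D$-coloured graph $Y$ matches its white vertices with its black ones by new edges, called \emph{propagators}. Write $G=\pi(Y)$ for the resulting graph. A \emph{face of colour $c$} is a cycle of $G$ in which propagators alternate with edges of colour $c$, and $f(G)$ is the total number of faces. Each propagator carries a factor $N^{1-D}$ and each face a free index, so Wick's theorem reads
\begin{equation}\label{eq:wick}
\int Y\,\dif\mu_0=\sum_{G=\pi(Y)}A(G),\qquad A(G)=N^{f(G)-(D-1)p(G)}.
\end{equation}

A \emph{tensor model} is given by $D$-coloured graphs $B_1,\dots,B_m$ and real scalings $s_1,\dots,s_m$. Its moments are the formal power series in $g=(g_1,\dots,g_m)$ defined by
\[
\E[X]=\frac1\cZ\int X\,\ee^{-S^{\rm int}}\dif\mu_0,\qquad
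\cZ=\int\ee^{-S^{\rm int}}\dif\mu_0,\qquad
S^{\rm int}=\sum_{j=1}^m g_jN^{s_j}B_j .
\]
A \emph{large-$N$ moment} is a limit of $N^{-q}\E[X]$, taken coefficientwise in $g$. For a melon $C$ the exponent is $q=1$ and the limit is denoted by $m(C)$. We put
\[
\rho=N^{-1}\E[T\cdot\bT],\qquad m_2=m(T\cdot\bT)=\lim_{N\to\infty}\rho\quad\text{(if it exists)}.
\]

\subsection{Feynman graphs}
We absorb signs and scalings into the variables $t_j=-g_jN^{s_j}$. For $\bn\in\mathbb Z_{\geq0}^m$, we write $F_\bn$ for the coefficient of $t^\bn=\prod_jt_j^{n_j}$ in a series $F$, and $\bn!=\prod_jn_j!$.

A \emph{Feynman graph of $X$ of order $\bn$} is a Wick contraction $G$ of the disjoint union of $X$ and $n_j$ numbered copies of each $B_j$. Its weight is $\wt(G)=A(G)\,t^\bn/\bn!$. A \emph{vacuum graph} $K$ is a Feynman graph of the empty graph, and may itself be empty. Expanding the exponential gives $\cZ\,\E[X]=\sum_G\wt(G)$ and $\cZ=\sum_K\wt(K)$.

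Every $G$ splits as $H\dcup K$. The part $H$ consists of $X$ and of the copies linked to $X$ by propagators, directly or through other copies; the rest $K$ is a vacuum graph. We call $G$ \emph{connected} if $K$ is empty. This has its usual meaning when $X$ and the $B_j$ are connected, but we do not need them to be. We have $A(G)=A(H)A(K)$. Moreover, a pair $(H,K)$ of orders $\bk$ and $\bn-\bk$ comes from $\bn!/(\bk!\,(\bn-\bk)!)$ graphs $G$, one for each way of sharing out the numbers of the copies. Hence, for any function $\phi$,
\begin{equation}\label{eq:split}
\sum_G\wt(G)\,\phi(H,K)=\sum_H\sum_K\wt(H)\wt(K)\,\phi(H,K).
\end{equation}
Here and below, $H$ runs over the connected Feynman graphs of $X$ and $K$ over the vacuum graphs. The case $\phi=1$ is the familiar formula
\begin{equation}\label{eq:conn}
\E[X]=\sum_H\wt(H).
\end{equation}
In particular every moment is \emph{positive}, meaning that $\E[X]_\bn\geq0$ for all $\bn$. So is $\rho$, and its constant term is $1$.

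\begin{definition}\label{def:sim}
We write $F\simeq F'$ if $F_\bn=\big(1+O(N^{2-D})\big)F'_\bn$ as $N\to\infty$, for each fixed $\bn$.
\end{definition}

This is an equivalence relation. Among positive series it is compatible with sums and products, since nothing can cancel. It is the same relation whether we expand in $t$ or in $g$. If $F\simeq F'$, then the two series have the same leading term in $N$ at each order. Also, for any $q$, if one of $N^{-q}F$ and $N^{-q}F'$ has a limit coefficientwise in $g$, then the other has the same limit.

\section{Correlators under dipole insertion}\label{sec:dipole}

Given an edge $e$ of colour $c$ in a Wick-contracted graph $G$, let $\ell(G)$ be the number of propagators on the face of colour $c$ through $e$.

\begin{lemma}\label{lem:count}
For every $D$-coloured graph $Y$ and every edge $e$ of $Y$,
\begin{equation}\label{eq:open}
\int Y^e\,\dif\mu_0=\sum_{G=\pi(Y)}A(G)\Big[1+\ell(G)N^{2-D}+\big(p(G)-\ell(G)\big)N^{-D}\Big].
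\end{equation}
Moreover, for every $Y$, possibly empty,
\begin{equation}\label{eq:closed}
\frac1N\int(T\cdot\bT)\,Y\,\dif\mu_0=\sum_{G=\pi(Y)}A(G)\Big[1+p(G)N^{-D}\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $e=ab$ have colour $c$, and let $u,v$ be the new vertices. Orient coloured edges from black to white and propagators from white to black, so that faces are oriented cycles. Each contraction of $Y^e$ arises exactly once from a contraction $G$ of $Y$ by one of these moves:
\begin{enumerate}
\item[(i)] add the propagator $v\to u$;
\item[(ii)] choose one of the $p(G)$ propagators $z\to y$, and replace it by $z\to u$ and $v\to y$.
\end{enumerate}
In both cases the extra propagator contributes $N^{1-D}$.

Move (i) lengthens the face through $e$ and creates one face of each colour other than $c$. So it leaves the amplitude unchanged.

In move (ii), a face of colour other than $c$ through $z\to y$ just takes the detour $z\to u\to v\to y$. In colour $c$, the arrows $a\to b$ and $z\to y$ become $a\to v\to y$ and $z\to u\to b$; that is, they exchange their endpoints. This splits one cycle into two if the arrows lie on the same face, which happens for $\ell(G)$ choices. Otherwise it merges two cycles into one. The amplitude is thus multiplied by $N^{2-D}$ or by $N^{-D}$, respectively. This proves \eqref{eq:open}.

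For \eqref{eq:closed}, use the same moves with $u,v$ the vertices of $T\cdot\bT$. Now (i) creates $D$ faces and (ii) creates none, so the factors are $N$ and $N^{1-D}$.
\end{proof}

\begin{proposition}[Dipole identity]\label{prop:dipole}
In any tensor model, for every $D$-coloured graph $X$ and every edge $e$ of $X$,
\begin{equation}\label{eq:exact}
\E[X^e]=\rho\,\E[X]+\sum_H\wt(H)\,\varepsilon(H)
\end{equation}
as formal power series, where $\varepsilon(H)=\ell(H)N^{2-D}+\big(p(H)-\ell(H)\big)N^{-D}$. Consequently,
\begin{equation}\label{eq:rule}
\E[X^e]\simeq\rho\,\E[X].
\end{equation}
\end{proposition}

\begin{proof}
Applying \eqref{eq:closed} at each order gives
\[
\cZ\rho=\sum_K\wt(K)\big[1+p(K)N^{-D}\big].
\]
Now apply \eqref{eq:open} at each order of $\cZ\,\E[X^e]$. For $G=H\dcup K$ we have $p(G)=p(H)+p(K)$. We also have $\ell(G)=\ell(H)$, since the face through $e$ lies in $H$. Hence, by \eqref{eq:split},
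\[
\cZ\,\E[X^e]=\sum_H\sum_K\wt(H)\wt(K)\big[1+p(K)N^{-D}+\varepsilon(H)\big]
=\cZ\sum_H\wt(H)\big[\rho+\varepsilon(H)\big].
\]
Dividing by $\cZ$ and using \eqref{eq:conn} gives \eqref{eq:exact}.

At order $\bn$ we have $0\leq\varepsilon(H)\leq PN^{2-D}$, where $P=p(X)+\sum_jn_jp(B_j)$. Therefore
\[
0\leq\E[X^e]_\bn-(\rho\,\E[X])_\bn\leq PN^{2-D}\,\E[X]_\bn\leq PN^{2-D}\,(\rho\,\E[X])_\bn .
\]
The last step holds because $\E[X]$ and $\rho-1$ are positive. This proves \eqref{eq:rule}.
\end{proof}

\begin{corollary}\label{cor:moments}
Every melon $C$ satisfies $\E[C]\simeq N\rho^{\,p(C)}$. If $m(C)$ exists for one melon, then it exists for all of them, and $m(C)=m_2^{p(C)}$.
\end{corollary}

\begin{proof}
Start from $\E[T\cdot\bT]=N\rho$ and apply \eqref{eq:rule} once for each insertion. If $m_2$ exists, it follows that $m(C)=m_2^{p(C)}$ for every melon. Conversely, suppose that some $m(C)$ exists. Since $0\leq\rho_\bn\leq(\rho^{\,p(C)})_\bn$, each coefficient of $\rho$ in $g$ is bounded in $N$. It is a finite linear combination of powers of $N$, so it converges.
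\end{proof}

\begin{example}
The identity can be checked to all orders for the single interaction $B_1=T\cdot\bT$. Put $\tau=t_1N^{1-D}$ and $X=T\cdot\bT$. At order $n$ there are $n!$ connected graphs $H$. Each is a ring of $n+1$ two-vertex graphs, with $\wt(H)=N\tau^n/n!$ and $\ell(H)=p(H)=n+1$. So $\rho=(1-\tau)^{-1}$, and \eqref{eq:exact} gives
\[
\E[X^e]=N\rho^2+N^{3-D}\sum_{n\geq0}(n+1)\tau^n=N\rho^2\,(1+N^{2-D}).
\]
This is indeed the quartic moment of a Gaussian tensor of covariance $\rho N^{1-D}$.
\end{example}

\section{The Schwinger-Dyson equations of a melon}\label{sec:SDE}

Let $x\in V(C)$ and $w\in V(B)$ have opposite parity. The \emph{union} $C\cup_{x,w}B$ is obtained from $C\dcup B$ by deleting $x$ and $w$ and, for each colour, joining their two former neighbours by an edge of that colour. For a melon $C$ and $x\in V_0(C)$, the Schwinger-Dyson equation \cite{Gur12}, in the form used in \cite{Pb}, is
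\begin{equation}\label{eq:SDE}
N^{D-1}\E[C]+\sum_{j=1}^m\sum_{w\in V_1(B_j)}g_jN^{s_j}\,\E[C\cup_{x,w}B_j]
=\sum_{y\in V_1(C)}N^{\#E(x,y)}\,\E[C_{x,y}].
\end{equation}
Here $E(x,y)$ is the set of edges between $x$ and $y$. The graph $C_{x,y}$ is obtained from $C$ by deleting $x$ and $y$ and joining the loose edges colour by colour. The equation follows by sorting the Feynman graphs of $C$ according to the Wick partner of $x$, which lies either in a copy of some $B_j$ or in $C$.

\begin{lemma}\label{lem:union}
Let $C$ be a melon and $B$ any $D$-coloured graph, and let $x\in V(C)$ and $w\in V(B)$ have opposite parity. Up to isomorphism, $C\cup_{x,w}B$ is obtained from $B$ by $p(C)-1$ dipole insertions.
\end{lemma}

\begin{proof}
We use induction on $p(C)$, for all $B$, $x$ and $w$ at once. If $p(C)=1$, the other vertex of $C$ takes the place of $w$, and the union is $B$. Otherwise $C=C_0^e$ for a melon $C_0$ and an edge $e=ab$ of some colour $c$. Let $u,v$ be the vertices of this last dipole.

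If $x\notin\{u,v\}$, then $C\cup_{x,w}B=(C_0\cup_{x,w}B)^e$, and the induction hypothesis applies. (If $x$ is an end of $e$, then on the right $e$ stands for the new edge of colour $c$.)

If $x\in\{u,v\}$, we may assume $x=u$, as the definitions are symmetric in black and white. Let $e'=a'w$ be the edge of colour $c$ at $w$. In the union, $v$ inherits the neighbours of $w$ in all colours other than $c$. After renaming $v$ as $w$, the union is therefore $C_0\dcup B$ with the edges $ab$ and $a'w$ replaced by $aw$ and $a'b$. This description is symmetric in $(C_0,a,b)$ and $(B,a',w)$. Hence
\[
C_0^e\cup_{u,w}B\;\cong\;C_0\cup_{b,u'}B^{e'},
\]
where $u'$ is the new black vertex of $B^{e'}$. By induction, the right-hand side is obtained from $B^{e'}$ by $p(C)-2$ insertions.
\end{proof}

\begin{theorem}\label{thm:SDE}
In any tensor model, for $C,B,x,w$ as in Lemma~\ref{lem:union} and $p=p(C)$,
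\begin{equation}\label{eq:union}
\E[C\cup_{x,w}B]\simeq\rho^{\,p-1}\,\E[B].
\end{equation}
Thus, up to $\simeq$, each term on the left of \eqref{eq:SDE} depends on $(C,x)$ only through $p$. If $m(C)$ exists, then both sides of \eqref{eq:SDE}, divided by $N^D$, tend to $m_2^{p-1}$ coefficientwise in $g$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:union} and $p-1$ applications of \eqref{eq:rule} give \eqref{eq:union}. The term $N^{D-1}\E[C]$ is covered by Corollary~\ref{cor:moments}.

For the last claim, note that \eqref{eq:SDE} for $T\cdot\bT$ reads $\sum_jt_j\,p(B_j)\,\E[B_j]=N^D(\rho-1)$. For general $C$, the left-hand side of \eqref{eq:SDE} divided by $N^D$ is then the difference of
\[
N^{-1}\E[C]\simeq\rho^{\,p}\qquad\text{and}\qquad
N^{-D}\sum_{j,w}t_j\,\E[C\cup_{x,w}B_j]\simeq\rho^{\,p-1}(\rho-1).
\]
By Corollary~\ref{cor:moments}, $\rho$ tends to $m_2$. So the difference tends to $m_2^p-m_2^{p-1}(m_2-1)=m_2^{p-1}$.
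\end{proof}

Corollary~\ref{cor:moments} and Theorem~\ref{thm:SDE} together prove Theorem~A.

\begin{remark}
The statements of \cite{Pb} about maximal contractions follow as well. Suppose that the connected Feynman graphs of $X$ of order $\bn$ have at most $f$ faces, and that $\nu>0$ of them attain this number. By \eqref{eq:conn}, the leading term of $\bn!\,\E[X]_\bn$ is $\nu N^{f-(D-1)P}$, with $P$ as in the proof of Proposition~\ref{prop:dipole}. For $X=C$ and for $X=C\cup_{x,w}B_j$, both $f$ and $\nu$ therefore depend on $(C,x)$ only through $p(C)$. For melons of equal degree, this gives the existence of the bijections in \cite[Props.~4.2 and~5.3]{Pb}, and shows that they preserve the number of faces.
\end{remark}

\section{Conclusion}

At leading order in $N$ and at every order in the couplings, a dipole in any observable is worth one factor of $\rho$. Both halves of Theorem~A are instances of this rule. For a bootstrap that targets the perturbative large-$N$ solution, it means that a moment containing a dipole can be replaced by $m_2$ times a smaller moment.

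The same argument handles products. Using \eqref{eq:closed} instead of \eqref{eq:open} in the proof of Proposition~\ref{prop:dipole} amounts to setting $\ell=0$, and gives $\E[(T\cdot\bT)X]\simeq N\rho\,\E[X]$. Since $X$ need not be connected, any melons $C_1,\dots,C_r$ satisfy
\[
\E[C_1\cdots C_r]\simeq N^r\rho^{\,p(C_1)+\dots+p(C_r)}.
\]
This recovers Smith's factorization theorem for complex tensors \cite[Thm.~1.5]{Smi}.

\appendix
\section{A counterexample at fixed couplings}\label{app}

Nothing above depends on this appendix. We give a melonic model with convergent integrals in which two quartic melons have different large-$N$ moments at a fixed value of the couplings. Here $\E$ denotes the actual expectation. The reduction to eigenvalues is standard (see \cite[Sec.~III.C]{Bon13}), and broken phases of tensor models were studied in \cite{BG}.

Let $D=3$, view $T$ as an $N\times N^2$ matrix, and put $M=TT^*$. Let $h$ be the cubic polynomial with the same value and derivative as $\log$ at $1$ and at $2$. Its leading coefficient is $\frac32-2\log2>0$. Take
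\[
S^{\rm int}=N^2\Tr\big[h(M)-h(0)-M\big],
\]
a combination of the melons $\Tr M^j$, $j=1,2,3$, with the standard scaling. With $W=h-\log$, the eigenvalues $\lambda_i>0$ of $M$ have the unnormalized density
\[
\omega=\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\ee^{-(N^2-N)W(\lambda_i)-Nh(\lambda_i)}.
\]
Let $\delta(\lambda)$ be the distance from $\lambda$ to $\{1,2\}$. Hermite's remainder formula gives $W(\lambda)=(\lambda-1)^2(\lambda-2)^2/(4\xi^4)$ for some $\xi$ in the convex hull of $\{1,2,\lambda\}$. Together with the cubic growth of $h$, this shows that $W\geq8\kappa\delta^2$ on $(0,\infty)$ for some $\kappa>0$, and that $W=O(\delta^2)$ on $[1,3]$.

Put $r_i=\sqrt N\,\delta(\lambda_i)$ and $k=\#\{i:\lambda_i<3/2\}$. We always have $|\lambda_i-\lambda_j|\leq(1+r_i)(1+r_j)$. This bound improves by a factor $N^{-1/2}$ when both eigenvalues lie on the same side of $3/2$, and there are $N^2/4+(k-N/2)^2-N/2$ such pairs. Since $h$ is bounded below on $(0,\infty)$ and $\log(1+r)\leq\kappa r^2+O(1)$, we get
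\[
\omega\,\ee^{Q}\leq N^{-N^2/4}\,\ee^{O(N^2)}\prod_i\ee^{-\kappa Nr_i^2},
\qquad Q:=(k-N/2)^2\log N+\kappa N\sum_ir_i^2 .
\]
On the other hand, $\int\omega\geq N^{-N^2/4}\ee^{-O(N^2)}$. To see this, restrict $\lfloor N/2\rfloor$ eigenvalues to $[1,1+N^{-1/2}]$ and the others to $[2,2+N^{-1/2}]$, and rescale both intervals to $[0,1]$. Then use $\int_{[0,1]^n}\prod_{i<j}(y_i-y_j)^2\,\dif y\geq\ee^{-3n^2/2}$, which follows from Jensen's inequality.

Hence $\E[Q]\leq\log\E[\ee^Q]=O(N^2)$. It follows that $k/N\to\frac12$ in $L^2$ and that $\E[N^{-1}\sum_i\delta(\lambda_i)^2]\to0$. Therefore
\[
N^{-1}\E[\Tr M^2]\to\tfrac52,\qquad N^{-2}\E[(\Tr M)^2]\to\tfrac94 .
\]

Let $C_c$ be the melon obtained by inserting a dipole in the edge of colour $c$ of $T\cdot\bT$, so that $C_1=\Tr M^2$. To compute $\E[C_2]$ we use a standard unitary average (cf.~\cite{Lub}). The law of $\Gamma=T^*T$ is invariant under conjugation by $\mathrm U(N^2)$. So $\E[\Gamma\otimes\Gamma]=\alpha+\beta F_2F_3$ for scalars $\alpha,\beta$, where $F_c$ exchanges the two indices of colour $c$. Taking traces against $1+F_2F_3$ and against $F_2$ gives
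\[
\E[(\Tr M)^2+\Tr M^2]=(\alpha+\beta)(N^4+N^2),\qquad\E[C_2]=(\alpha+\beta)N^3 .
\]
Thus $N^{-1}\E[C_2]\to\frac94$, whereas $N^{-1}\E[C_1]\to\frac52$.

\section*{Table of notation}
\begin{center}
\begin{tabular}{ll}
$p(X)$ & half the number of vertices of $X$\\
$X^e$ & $X$ with a dipole inserted in the edge $e$\\
$C\cup_{x,w}B$ & union of $C$ and $B$ at the vertices $x$ and $w$\\
$G$, $H$, $K$ & Feynman graph, its connected part, its vacuum part\\
$A(G)$, $\wt(G)$ & amplitude and weight of $G$\\
$\ell(G)$ & number of propagators on the face through $e$\\
$t_j$, $F_\bn$ & $-g_jN^{s_j}$, and the coefficient of $t^\bn$ in $F$\\
$\rho$, $m_2$ & $N^{-1}\E[T\cdot\bT]$ and its large-$N$ limit\\
$\simeq$ & coefficientwise equality up to a factor $1+O(N^{2-D})$
\end{tabular}
\end{center}

\begin{thebibliography}{BGR12}

\bibitem[ADJ91]{ADJ} J.~Ambj{\o}rn, B.~Durhuus and T.~Jonsson, \emph{Three-dimensional simplicial quantum gravity and generalized matrix models}, Mod. Phys. Lett. A 6 (1991).

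\bibitem[BG15]{BG} D.~Benedetti and R.~Gur\u au, \emph{Symmetry breaking in tensor models}, arXiv:1506.08542.

\bibitem[BGR12]{BGR} V.~Bonzom, R.~Gur\u au and V.~Rivasseau, \emph{Random tensor models in the large $N$ limit: Uncoloring the colored tensor models}, arXiv:1202.3637.

\bibitem[Bon13]{Bon13} V.~Bonzom, \emph{Revisiting random tensor models at large $N$ via the Schwinger-Dyson equations}, arXiv:1208.6216.

\bibitem[Bon18]{Bon18} V.~Bonzom, \emph{Maximizing the number of edges in three-dimensional colored triangulations whose building blocks are balls}, arXiv:1802.06419.

\bibitem[Bon19]{Bon19} V.~Bonzom, \emph{Tensor models with generalized melonic interactions}, arXiv:1905.01903.

\bibitem[Gur12]{Gur12} R.~Gur\u au, \emph{The Schwinger Dyson equations and the algebra of constraints of random tensor models at all orders}, Nucl. Phys. B 865 (2012).

\bibitem[Gur14]{Gur14} R.~Gur\u au, \emph{Universality for random tensors}, arXiv:1111.0519.

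\bibitem[Juc74]{Juc} A.-A.~A.~Jucys, \emph{Symmetric polynomials and the center of the symmetric group ring}, Rep. Math. Phys. 5 (1974).

\bibitem[Lio17]{Lio} L.~Lionni, \emph{Colored discrete spaces: higher dimensional combinatorial maps and quantum gravity}, arXiv:1710.03663.

\bibitem[LT26a]{LTa} S.~Laliberte and R.~Toriumi, \emph{Finite-$N$ bootstrap constraints in matrix and tensor models}, arXiv:2603.17364.

\bibitem[LT26b]{LTb} S.~Laliberte and R.~Toriumi, \emph{Additional constraints for the tensor bootstrap}, arXiv:2606.24859.

\bibitem[Lub78]{Lub} E.~Lubkin, \emph{Entropy of an $n$-system from its correlation with a $k$-reservoir}, J. Math. Phys. 19 (1978).

\bibitem[P\'er26a]{Pa} C.~I.~P\'erez S\'anchez, \emph{Twofold universality of large-$N$ melonic random tensors}, arXiv:2607.08677.

\bibitem[P\'er26b]{Pb} C.~I.~P\'erez S\'anchez, \emph{Redundant moments of non-melonic random tensor models: simplifying the tensor bootstrap}, arXiv:2607.28518.

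\bibitem[PPS26]{PPS} N.~Pagliaroli, C.~I.~P\'erez S\'anchez and B.~Smith, \emph{Bootstrapping tensor integrals}, arXiv:2604.19714.

\bibitem[Smi26]{Smi} B.~Smith, \emph{Radially reducing random tensors for non-melonic cumulants and melonic factorization}, arXiv:2611.39278.

\end{thebibliography}
\end{document}
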